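# MINIMAX RISK OF LEARNING USER EMBEDDINGS ACROSS TIME SCALES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to universal constants, the minimax excess risk of the learning-to-learn problem behind the two-time-scale (2TS) recommendation model. The 2TS theorem gives an $N^{-1/2}$ upper bound over $N$ online interactions. We replace it by matching upper and lower bounds in the horizon, the dimension $d\ge2$, the regularization $c$, the variance of the users and the power-law exponent of their history lengths, provided the norm constraint is inactive. The optimal rate contains a phase $(d/(cn^2))^{1/3}$ in the number $n$ of observations, and its final phase improves the classical strongly convex rate by a factor $\log(e+1/(cd))$. For $d\ge1/c$ we also solve the problem for every distribution of history lengths. Here the answer can be smaller, by an unbounded factor, than the average of the minimax risks at the individual lengths.

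## 1 INTRODUCTION

A recommender knows a *new* user only through the population, while it knows an *active* user mostly through her own clicks. A deployed system serves both, and everyone in between. Its quality depends on how fast the error falls as a history grows, and on whether a single population can be hard at many history lengths at once.

The paper *Learning Two-Time-Scale Representations for Large Scale Recommendations* [2TS] formalizes this situation with a regularized logistic loss. It analyzes online gradient descent (OGD), started from a shared embedding for short histories and from a personal estimate for long ones, and optimizes the threshold between the two. We ask for the best risk attainable by any algorithm. The answer has two parts.

**One history length.** We identify the optimal risk $\varepsilon(n)$ at a user's $n$-th interaction. It can be much smaller than strong convexity alone suggests. The reason is that a logistic loss produces noise without curvature only on badly misclassified items, and such items are rare near the optimum.

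**Many history lengths.** We prove that the excess risks $E_j$ of one sequence of estimators satisfy $\sum_{j\ge r} E_j/\sqrt j\lesssim\sqrt r$, where $r$ bounds the variance of the users. The usual estimate $E_j\lesssim\sqrt{r/j}$ would make this series diverge. So no population is maximally hard at many of these scales.

Our contributions are the following:

- We give one formula for the minimax risk. It holds in every dimension $d\ge 2$ for power-law histories, and for arbitrary histories when $d\ge1/c$ (Section 2).
- We give algorithms that attain it (Section 3). Their risk tends to zero in a regime where OGD has constant risk for every threshold and every constant step size.

## 2 THEORETICAL ANALYSIS: WHAT IS A HISTORY WORTH?

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 2.1 SETTING: A POPULATION OF LEARNING TASKS

**One user.** As in [2TS], a user is a distribution $\mu$ of pairs $(x,y)\in\mathbb R^d\times\{0,1\}$ with $\|x\|\le B_x$. For $c>0$, let
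$$\ell(\phi,x,y)=-yx^\top\phi+\log(1+e^{x^\top\phi})+\tfrac c2\|\phi\|^2,\qquad \mathcal R_\mu(\phi)=\mathbb E_\mu\ell(\phi,x,y).$$
The embedding $\phi^*_\mu$ minimizes $\mathcal R_\mu$ over $\Phi=\{\|\phi\|\le B_\phi\}$. We take $B_x=1$. The general case follows by replacing $(c,r,B_\phi)$ with $(c/B_x^2,B_x^2r,B_xB_\phi)$. If $cB_\phi^2\ge2$, the constraint is inactive, because $\mathcal R_\mu>1>\mathcal R_\mu(0)$ outside $\Phi$.

**The population.** Users are drawn from $p_u$, with $\mathbb E\phi_\mu^*=m$ and $\mathrm{Var}_m=\mathbb E\|\phi^*_\mu-m\|^2\le r$. Each has $T$ offline observations, where $T$ is independent of $\mu$. The *power law* is $\Pr(T=j)=(j+1)^{-\alpha}/\zeta(\alpha)$ for $j\ge0$, with $\alpha>1$.

**The design problem.** As in [2TS], the algorithm may use $m$ and $r$. At online step $t$ it has seen $T+t-1$ i.i.d. observations and outputs $\phi^t\in\Phi$, possibly at random. Define
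$$\mathcal E^*=\sup_m\ \inf_{\text{algorithm}}\ \sup_{p_u}\ \mathbb E\,\frac1N\sum_{t=1}^N\big[\ell(\phi^t,x_t,y_t)-\ell(\phi_\mu^*,x_t,y_t)\big],$$
where $p_u$ ranges over populations with mean $m$ and variance at most $r$.

Under the power law, Theorem 2.1 of [2TS] bounds the risk of tuned OGD by $B\sqrt{\beta(t^*)/N}$. Here $B=1+cB_\phi$ and
$$\beta(t^*)=\mathbb E\Big[\tfrac{\bar Q}{T+1}\mathbf 1[T\ge t^*]+\mathrm{Var}_m\mathbf 1[T<t^*]\Big],\qquad \bar Q\ge B^2/c^2 .$$

### 2.2 MAIN RESULT AND ITS IMPLICATIONS

Let $\Lambda(y)=\log(e+y/d)$. For real $s\ge1$, define
$$\varepsilon(s)=\min\left\{1,\ (1+c)r,\ \sqrt{\frac{r}{s\,\Lambda(\sqrt{rs})}},\ \Big(\frac{rd}{s^2}\Big)^{1/4},\ \Big(\frac{d}{cs^2}\Big)^{1/3},\ \frac1{cs\,\Lambda(1/c)}\right\}.\tag{1}$$
We refer to its entries as terms 1 to 6. Let $n=T+t$, with $t$ uniform on $\{1,\dots,N\}$ and independent of $T$, and set
$$V=\sup_{s\ge1}\ \varepsilon(s)\,\mathbb E\min\{1,s/n\}.\tag{2}$$

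**Theorem 2.1.** *Let $d\ge2$, $c,r>0$, $N\ge1$ and $cB_\phi^2\ge2$. For every law of $T$,*
$$V\lesssim\mathcal E^*\lesssim\mathbb E\,\varepsilon(n).\tag{3}$$

*(i) If $T$ follows a power law with any $\alpha>1$, or is constant, then $\mathcal E^*\asymp V\asymp\mathbb E\,\varepsilon(n)$.*

*(ii) If $d\ge1/c$, then $\mathcal E^*\asymp V$ for every law of $T$.*

*The algorithms need neither $N$ nor the law of $T$, and the lower bound holds even when $p_u$ is known. If $cB_\phi^2<2$, the upper bound in (3) still holds with term 2 deleted from (1).*

The proof, and the calculations for the implications below, are in Appendix A.

**Implication 1: The 2TS bound is improved for every threshold.** With $r=\mathrm{Var}_m$, we have $\mathbb E\varepsilon(n)\le2\sqrt{\beta(t^*)/N}$ for all $t^*$, with or without term 2. Under the power law, for $N$ large in terms of the other parameters,
$$\mathcal E^*\asymp\frac{\log N}{cN\log(e+1/(cd))}.$$

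**Implication 2: Tuning OGD cannot close the gap.** Take $N\ge2$, $c=1/(2N)$, $r=1/c$ and the power law. Then $\mathcal E^*\lesssim(d/N)^{1/3}$, while the standard bounds $\sqrt{r/N}$ and $\log N/(cN)$ both exceed one. There is a population on which the 2TS scheme has risk $\gtrsim1/\zeta(\alpha)$ for every threshold and every pair of constant step sizes.

**Implication 3: Separate worst cases overestimate the risk.** Take $N=r=1$, $c\le1/2$, $d\ge1/c$, and $\Pr(T=j)\propto(j+1)^{-1/2}$ for $j+1\le c^{-2}$. Then $\mathcal E^*\lesssim\mathbb E\varepsilon(n)/\log(1/c)$, although $\varepsilon(n)$ is the minimax risk at each fixed $n$.

## 3 METHODOLOGY

Write $z=(1-2y)x$ and $f(v)=\log(1+e^v)$, so that $\ell(w,x,y)=f(w^\top z)+\frac c2\|w\|^2$. Given $j\ge1$ observations and $\nu\ge0$, put $f_i(w)=f(w^\top z_i)$ and
$$P(w)=\tfrac12\|w-m\|^2,\qquad\Psi(w)=\tfrac c2\|w\|^2+\nu P(w),\qquad F_j=\frac1j\sum_{i=1}^jf_i+\Psi,$$
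$$\lambda=c+\nu,\qquad\eta=\frac1{\lambda j},\qquad\Delta=\Big(\frac d{\lambda j^2}\Big)^{1/3}.$$

### 3.1 RULES FOR ONE HISTORY LENGTH

**Sampling rule.** If $\Delta\le1/16$, draw the embedding from the density proportional to $\exp(-dF_j/\Delta)$ on $\Phi$. Otherwise output $0$.

**Minimization rule.** If $\eta\le1$, minimize $F_j$ over $\Phi$. Otherwise use the sampling rule.

The *basic algorithm* acts according to the smallest term of $\varepsilon(j)$:

| Term | Output | $\nu$ |
|---|---|---|
| 1 | $0$ | not used |
| 2 | $m$ | not used |
| 3 | minimization rule | $(rj\Lambda(\sqrt{rj}))^{-1/2}$ |
| 4 | sampling rule | $(d/(r^3j^2))^{1/4}$ |
| 5 | sampling rule | $0$ |
| 6 | minimization rule | $0$ |

With no observations it outputs $0$ or $m$, whichever has the smaller bound in the proof of Proposition A.4. This algorithm gives the upper bound in (3).

### 3.2 AVERAGING ACROSS HISTORY LENGTHS

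For part (ii), set $\nu_0=r^{-1/2}$ and $\nu_j=\frac{2j}{2j+1}\nu_{j-1}$. Let $\hat w_j$ minimize $F_j$ over $\mathbb R^d$ with $\nu=\nu_j$. Let $\tilde w_j=\hat w_j$ if $\hat w_j\in\Phi$, and $\tilde w_j=0$ otherwise. Put
$$a_0=\min\{1,(1+c)r\},\qquad\varepsilon_\infty(s)=\min\{a_0,\sqrt{r/s},1/(cs)\}.$$
Call $n$ *intermediate* if $\varepsilon_\infty(n)<\min\{a_0/2,1/(cn)\}$. At an intermediate interaction $n$, the *averaging algorithm* outputs the mean of $\tilde w_j$ over $n/2\le j<n$. At all other interactions it follows the basic algorithm.

Both algorithms store the user's history and cost more per step than OGD.

## 4 RELATED WORK

**Learning-to-learn.** The problem is taken from [2TS]. Denevi et al. (2019) and Khodak et al. (2019) obtain rates of order $\sqrt{r/n}$ from a shared bias or initialization, and our penalty $P$ is such a bias. Chen et al. (2021) prove minimax results for personalized learning with smooth strongly convex losses, treating the conditioning as constant. Konobeev et al. (2021) study Gaussian linear models. The rate available from standard arguments is $\varepsilon_\infty$. Theorem 2.1 goes below it both through the dimension and through the averaging over histories.

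**Logistic regression.** Hazan et al. (2007) give logarithmic regret under strong convexity. For unregularized logistic regression on a ball of radius $D$, Hazan et al. (2014) prove a lower bound $\sqrt{D/n}$ for $n=O(e^D)$. Our hard population extends their three-point construction. We add many coordinates, controlled curvature and an exactly prescribed optimum, so that it respects the variance constraint and yields a bound at all sample sizes. Improper predictors achieve faster rates (Foster et al., 2018; Di Gennaro et al., 2026), but they do not output an embedding.

**Stability and sampling.** We use replace-one stability (Bousquet & Elisseeff, 2002), its local-norm form (Koren & Levy, 2015), and the Hessian comparison of Bach (2010). Gopi et al. (2022) bound the generalization gap of the regularized Gibbs sampler by $O(\eta)$. Lemma A.1 lets us replace this by $O(\Delta)$. The energy bound used with it goes back to Kalai & Vempala (2006).

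**Rates on a fixed instance.** Hinder & Jiang (2026) give a stochastic optimization method with asymptotic rate $o(n^{-1/2})$. Proposition A.6 is a uniform, non-asymptotic summability statement for the logistic loss. The factor two on which it rests is a finite-sample form of the one in Akaike's (1974) criterion.

## 5 CONCLUSION

We characterized the minimax risk of the 2TS problem with an inactive norm constraint, for power-law histories in every dimension $d\ge2$ and for all histories when $d\ge1/c$. For arbitrary histories with $d<1/c$, we prove only the two bounds in (3). Closing that gap, and attaining these rates at the cost of OGD, remain open.

## A THEORETICAL ANALYSIS: PROOFS

**Setting (A).** We use the notation of Sections 2 and 3.

- For a fixed user, write $\mathcal R=\mathcal R_\mu$, $u=\phi_\mu^*$ and $L(w)=\mathbb Ef(w^\top z)$. Then $0\le\mathcal R(u)\le\mathcal R(0)=\log2$ and $\mathbb EF_j(u)=\mathcal R(u)+\nu P(u)$.
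- Let $\sigma=f'$. Both $\log\sigma$ and $\log f''$ are 1-Lipschitz. Also $f''\le1/4$ and $\sigma(v)^2=e^vf''(v)$.
- The *gap* of an estimator $W$ based on $j$ observations is $\mathbb E[L(W)-\frac1j\sum_{i=1}^jf_i(W)]$.

We use three published facts.

- **Prékopa (1973).** Marginals of log-concave densities are log-concave. So is the survival function of a log-concave density on $\mathbb R$.
- **Brascamp & Lieb (1976).** If $W$ has density proportional to $e^{-G}$ on a convex body and $\nabla^2G\succeq bI$, then $\mathrm{Var}(W^\top z)\le\|z\|^2/b$.
- **Van Trees inequality (Gill & Levit, 1995).** Let $\theta$ have density $h^{-1}\cos^2(\pi\theta/2h)$ on $[-h,h]$. Consider a model on a finite set whose probabilities are positive and smooth in $\theta$, with Fisher information at most $I$. Every estimator from $j$ observations has $\mathbb E(\hat\theta-\theta)^2\ge(jI+\pi^2/h^2)^{-1}$.

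We also record the shape of $\varepsilon$. The inequality $x\log x\ge2x-e$ gives $0\le y\Lambda'(y)/\Lambda(y)\le1/2$. Hence the log-log slopes in (1) are $0$ for terms 1–2, lie in $[-2/3,-1/2]$ for terms 3–5, and equal $-1$ for term 6. Consequently there are $s_1,s_2\ge1$ such that:

- **(S1)** $\varepsilon(s)$ is nonincreasing and $s\varepsilon(s)$ is nondecreasing. This also holds without term 2.
- **(S2)** $\varepsilon$ is constant on $[1,s_1]$, and $\sqrt s\,\varepsilon(s)$ is nonincreasing on $[s_1,\infty)$.
- **(S3)** $s^{2/3}\varepsilon(s)$ is nondecreasing on $[1,s_2]$, and $s\varepsilon(s)$ is constant on $[s_2,\infty)$.

### A.1 UPPER BOUND AT ONE HISTORY LENGTH

**Lemma A.1.** *If $U$ has a log-concave density on $\mathbb R$, then $\mathrm{Var}f(U)\le4\sqrt{\mathrm{Var}\,U}\ \mathbb Ef(U)$.*

*Proof.* Let $M$ be the median of $U$. We bound $\mathbb E(f(U)-f(M))^2$, using that $f$ is positive, increasing and 1-Lipschitz.

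On $\{U<M\}$ the square is at most $f(M)(M-U)$, and $f(M)\le2\mathbb Ef(U)$.

For the other side, let $Y=(f(U)-f(M))_+$. Log-concavity of the survival function gives
$$\mathbb E(U-x)_+\le2\Pr(U>x)\,\mathbb E(U-M)_+\qquad(x\ge M).$$
For $y\ge0$ and $x=f^{-1}(f(M)+y)$, we have $(Y-y)_+\le(U-x)_+$ and $\Pr(U>x)=\Pr(Y>y)$. Therefore
$$\mathbb EY^2=2\int_0^\infty\mathbb E(Y-y)_+\,dy\le4\,\mathbb E(U-M)_+\,\mathbb EY.$$
The two sides sum to at most $4\mathbb E|U-M|\,\mathbb Ef(U)$, and $\mathbb E|U-M|\le\sqrt{\mathrm{Var}\,U}$. □

**Lemma A.2.** *The sampling rule has expected excess risk at most $2\nu P(u)+14\min\{1,\Delta\}$.*

*Proof.* If $\Delta>1/16$, the excess risk is at most $\log 2$, which suffices. Otherwise let $W$ be the draw.

*Empirical risk.* Let $w^\circ$ minimize $F_j$ on $\Phi$, and let $G=F_j-F_j(w^\circ)$. By convexity,
$$b^d\int_\Phi e^{-bG}=\int_{b(\Phi-w^\circ)}e^{-bG(w^\circ+v/b)}\,dv$$
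is nondecreasing in $b$. Its logarithmic derivative at $b=d/\Delta$ shows that the conditional mean of $G(W)$ is at most $\Delta$. So $\mathbb EF_j(W)\le\mathcal R(u)+\nu P(u)+\Delta$.

*Generalization.* Let $\tau=d/(j\Delta)$, so that the density is proportional to $\exp(-\tau jF_j)$. Draw a fresh observation $z_0$. For $\theta\in[0,1]$, let $\pi_\theta$ be this distribution with $f_1$ replaced by $(1-\theta)f_1+\theta f_0$. Put $a(\theta)=\mathbb E\int f_0\,d\pi_\theta$.

Then $a(0)=\mathbb EL(W)$. By exchangeability, $a(1)=\mathbb E\frac1j\sum_{i=1}^j f_i(W)$ and $\mathbb E\int f_1\,d\pi_\theta=a(1-\theta)$.

Under $\pi_\theta$, each $w^\top z_i$ is constant or log-concave, with variance at most $1/(\tau j\lambda)$. Lemma A.1 gives
$$|a'(\theta)|=\tau\big|\mathbb E\,\mathrm{Cov}_{\pi_\theta}(f_0,f_0-f_1)\big|\le\tau\,\mathbb E\big[\tfrac32\mathrm{Var}_{\pi_\theta}f_0+\tfrac12\mathrm{Var}_{\pi_\theta}f_1\big]\le8\sqrt{\tfrac{\tau}{j\lambda}}\max a=8\Delta\max a.$$
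Hence $a(0)\le\max a\le a(1)/(1-8\Delta)\le(1+16\Delta)a(1)$. Since $\Psi\ge0$,
$$\mathbb E\mathcal R(W)\le a(0)+\mathbb E\Psi(W)\le(1+16\Delta)(\mathcal R(u)+\nu P(u)+\Delta)\le\mathcal R(u)+2\nu P(u)+14\Delta.\qquad□$$

**Lemma A.3.** *The minimization rule has expected excess risk $\lesssim\nu P(u)+\eta/\Lambda(1/\lambda)$.*

*Proof.* Put $y=1/(\lambda d)$ and $\Lambda=\log(e+y)$. If $\eta>1$, then $\Delta^3=\eta^2/y$ gives $\min\{1,\Delta\}\le\eta\min\{1,y^{-1/3}\}\lesssim\eta/\Lambda$, and Lemma A.2 applies.

Suppose $\eta\le1$. Draw a fresh $z_0$ and let $G=\sum_{i=0}^jf_i+j\Psi$. Let $w$ minimize $G$ on $\Phi$, and let $w_i$ minimize $G-f_i$ on $\Phi$. The rule outputs $w_0$, whose expected excess risk is at most $\nu P(u)$ plus its gap. Define
$$H=\nabla^2G(w)\succeq I/\eta,\qquad g_i=\sigma(w^\top z_i)\|z_i\|_{H^{-1}}\le\sqrt\eta.$$
With $v=w_i-w$, the two optimality conditions give
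$$\langle\nabla G(w_i)-\nabla G(w),v\rangle\le\sigma(w_i^\top z_i)\,z_i^\top v.$$
Strong convexity yields $\|v\|\le\eta\le1$. So $\sigma$ and $f''$ change by at most a factor $e$ along the segment from $w$ to $w_i$, and the same inequality yields $\|w_i-w\|_H\le e^2g_i$. By exchangeability and convexity,
$$\text{gap}=\mathbb E[f_0(w_0)-f_0(w_1)]\le e^3\,\mathbb E[g_0(g_0+g_1)]\le2e^3\,\mathbb Eg_0^2.$$

If $y\le1$, then $g_0^2\le2\eta/\Lambda$ and we are done. For $y>1$ we split the observations in two groups.

- If $w^\top z_i\le\Lambda/2$, then $g_i^2\le e^{\Lambda/2}f''(w^\top z_i)\|z_i\|^2_{H^{-1}}$. These bounds sum to at most $e^{\Lambda/2}\,\mathrm{tr}(H^{-1}H)=e^{\Lambda/2}d$.
- Otherwise $f_i(w)\ge\Lambda/2$, so $g_i^2\le2\eta f_i(w)/\Lambda$.

Moreover $\mathbb E\sum_if_i(w)\le\mathbb EG(u)\le(j+1)(1+\nu P(u))$ and $d/j=\eta/y$. Thus
$$\mathbb Eg_0^2\le\eta\frac{\sqrt{e+y}}y+\frac{2\eta}\Lambda(1+\nu P(u))\lesssim\frac\eta\Lambda+\nu P(u).\qquad□$$

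**Proposition A.4.** *At interaction $n$, the basic algorithm has expected excess risk $\lesssim\varepsilon(n)$ over the population. If $cB_\phi^2<2$, this holds with term 2 deleted from both $\varepsilon$ and the algorithm.*

*Proof.* Let $j=n-1\ge1$. By (S1), $\varepsilon(j)\le2\varepsilon(n)$, so it suffices to attain each term of $\varepsilon(j)$. Recall that $\mathbb EP(u)\le r/2$.

- Term 1 is attained by $0$.
- If $cB_\phi^2\ge2$, then $\nabla\mathcal R(u)=0$. Since $\nabla^2\mathcal R\preceq(1+c)I$, the output $m$ attains term 2.
- For term 3, note that $y/\Lambda(y)$ is increasing and $1/\nu\ge\sqrt{rj}$. Hence $\eta/\Lambda(1/\lambda)\le1/(j\nu\Lambda(\sqrt{rj}))=\nu r$, which equals term 3. Apply Lemma A.3.
- For term 4, $\Delta\le(d/(\nu j^2))^{1/3}=\nu r$, which equals term 4. Apply Lemma A.2.
- Terms 5 and 6 are Lemmas A.2 and A.3 with $\nu=0$.

Now let $n=1$. Since $\|\nabla\mathcal R(0)\|\le1/2$, the output $0$ has excess risk at most $\min\{\log2,1/(8c)\}\le1/(1+c)$.

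The gradient $\nabla\mathcal R(u)$ is a nonpositive multiple of $u$, and $\langle\nabla\mathcal R(u)-\nabla\mathcal R(0),u\rangle\ge0$. So $\|\nabla\mathcal R(u)\|\le1/2$, and the output $m$ has expected excess risk at most $(\sqrt r+(1+c)r)/2$. It also attains term 2 when $cB_\phi^2\ge2$.

One of the two outputs therefore achieves $\min\{\sqrt r,1/(1+c)\}$. Because $\Lambda(y)\le1+y$, every term of $\varepsilon(1)$ other than term 2 is at least half of this. □

### A.2 SUMMABILITY ACROSS HISTORY LENGTHS

In this subsection all minimization is over $\mathbb R^d$, and $cB_\phi^2\ge2$. For a fixed user, let $M(j,\nu)=\mathbb E\min F_j-\mathcal R(u)$. The exact coefficient $2j$ in the next lemma is what makes the later sum telescope.

**Lemma A.5.** *We have $M(j,\nu)\le M(j+1,\nu)$. The gap $\Gamma$ of the minimizer of $F_j$ satisfies $\Gamma\le4\eta$ and*
$$\Gamma\le2j\,[M(j+1,\nu)-M(j,\nu)]+12\eta^2+4\eta/j.$$

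*Proof.* Let $w'$ minimize $F_j$ and let $w$ minimize $F_{j+1}$, with the same $\nu$. Put $v=w'-w$ and
$$A=F_{j+1}(w')-F_{j+1}(w)\ge0,\qquad A'=F_j(w)-F_j(w')\ge0.$$
The function $D=F_{j+1}-F_j=\frac1{j+1}\big(f_{j+1}-\frac1j\sum_{i\le j}f_i\big)$ is $\frac2{j+1}$-Lipschitz, and
$$\lambda\|v\|^2\le A+A'=D(w')-D(w).$$
Hence $\|v\|\le2\eta$ and $A+A'\le4\eta/(j+1)$.

Exchangeability gives $\mathbb ED(w)=0$, and independence gives $\mathbb ED(w')=\Gamma/(j+1)$. Therefore
$$\Gamma=(j+1)\mathbb E(A+A')\le4\eta,\qquad M(j+1,\nu)-M(j,\nu)=\mathbb EA'\ge0.$$

Taylor's formula at the two minimizers reads
$$A=\int_0^1(1-t)\,v^\top\nabla^2F_{j+1}(w+tv)\,v\,dt,\qquad A'=\int_0^1(1-t)\,v^\top\nabla^2F_j(w'-tv)\,v\,dt.$$
At every point, $\nabla^2F_{j+1}\preceq\nabla^2F_j+I/j\preceq(1+\eta)\nabla^2F_j$. Along the segment, $\nabla^2F_j$ changes by at most a factor $e^{2\eta}$. So $A\le e^{3\eta}A'$, which gives $A-A'\le3\eta A$. To finish, take expectations in
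$$(j+1)(A+A')=2jA'+j(A-A')+(A+A').\qquad□$$

**Proposition A.6.** *For every user, the excess risks $E_j=\mathbb E\mathcal R(\hat w_j)-\mathcal R(u)$ satisfy*
$$\sum_{j\ge r}E_j\sqrt{r/j}\ \lesssim\ r+\|u-m\|^2.$$

*Proof.* From $\frac{2j-1}{2j+1}\le\big(\frac{2j}{2j+1}\big)^2\le\frac j{j+1}$ we get $\frac1{2j+1}\le r\nu_j^2\le\frac1{j+1}$. In particular $\eta_j:=1/((c+\nu_j)j)\lesssim\sqrt{r/j}$.

Let $\Gamma_j$ be the gap of $\hat w_j$. By definition,
$$E_j=M(j,\nu_j)+\Gamma_j-\nu_j\mathbb EP(\hat w_j).\tag{4}$$
Evaluate the objective with penalty $\nu_{j-1}$ at $\hat w_j$. Since $\nu_{j-1}-\nu_j=\nu_j/(2j)$, this gives
$$-\nu_j\mathbb EP(\hat w_j)\le2j\,[M(j,\nu_j)-M(j,\nu_{j-1})].$$
Insert this and Lemma A.5 into (4). With $K_j=M(j+1,\nu_j)/\nu_j$,
$$\begin{aligned}E_j&\le(2j+1)M(j+1,\nu_j)-2jM(j,\nu_{j-1})+12\eta_j^2+4\eta_j/j\\&=(2j+1)\nu_j\,(K_j-K_{j-1})+12\eta_j^2+4\eta_j/j.\end{aligned}\tag{5}$$

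The sequence $(K_j)_{j\ge0}$ is bounded on both sides. Comparison with $u$ gives $K_j\le P(u)$. Identity (4) holds for any sample size and penalty, and excess risks are nonnegative. With Lemma A.5 this gives $M(j+1,\nu_j)\ge-4/((j+1)\nu_j)$, so $K_j\ge-8r$.

Divide (5) by $(2j+1)\nu_j\asymp\sqrt{j/r}$ and sum over $j\ge\lceil r\rceil$. The first part telescopes to at most $P(u)+8r$. The rest is $\lesssim\sum_{j\ge\lceil r\rceil}[(r/j)^{3/2}+r/j^2]\lesssim r$. □

### A.3 A HARD POPULATION

**Proposition A.7.** *Let $d\ge2$ and $cB_\phi^2\ge2$. For each $s\ge1$ there is a population of variance at most $r$ such that, for all $n\ge1$, every estimator based on $n-1$ observations has expected excess risk $\gtrsim\varepsilon(s)\min\{1,s/n\}$.*

*Proof.* **Parameters.** Let $\delta>0$ be a sufficiently small universal constant. Set
$$\rho=\delta\varepsilon(s),\quad\kappa=\max\{c,\rho/r\},\quad k=\min\{d-1,\lceil\delta/\kappa\rceil\},\quad X=\frac1{k\kappa},\quad h=\sqrt{\rho X}.$$
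If $X\le1/\delta$, put $a=0$. In this case $h\le1$. Otherwise put $a=h+\log X\ge1$. In this case $k=d-1\ge d/2$ and $c\le1/X$. We claim that
$$kh^2\le r,\qquad s\kappa\rho\le\delta,\qquad k(\kappa-c)\le2\delta,\tag{6}$$
$$k\kappa h(1+a)\le3\sqrt\delta,\qquad ca(1+a)\le4\delta+4\delta\log^2(1/\delta),\tag{7}$$
$$s\kappa\rho(1+a)\lesssim1.\tag{8}$$

In (6), the first bound follows from $kh^2=\rho/\kappa$. The second follows from term 6 if $\kappa=c$, and from term 3 otherwise. For the third, $k\kappa\le\delta+\kappa$ suffices when $\kappa\le\delta$. When $\kappa>\delta$, we have $k=1$, and term 2 gives $\kappa-c\le\delta$.

If $a=0$, then $(k\kappa h)^2=\rho k\kappa\le\rho(\delta+\kappa)\le2\delta$, and the rest of (7) and (8) is immediate.

Let $a>0$. Then (7) follows from
$$k\kappa h(1+a)=\rho+\sqrt\rho\,\frac{1+\log X}{\sqrt X}\le\rho+2\sqrt\rho,\qquad ca(1+a)\le\frac{2a^2}X\le4\rho+\frac{4\log^2X}X.$$
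For (8), we treat the two parts of $a$ separately. First,
$$(s\kappa\rho h)^2=s^2\kappa\rho^3/k\le2s^2\kappa\rho^3/d\le2,$$
by term 5 if $\kappa=c$, and by term 4 otherwise. Second, $\log X\le2\Lambda(1/\kappa)$. If $\kappa=c$, term 6 gives $s\kappa\rho\Lambda(1/\kappa)\le1$. Otherwise let $Y=\sqrt{rs}$. Term 3 gives $1/\kappa\ge Y\sqrt{\Lambda(Y)}$, and $\Lambda(y)/y^2$ is decreasing. Therefore
$$s\kappa\rho\Lambda(1/\kappa)=Y^2\kappa^2\Lambda(1/\kappa)\le\Lambda\big(Y\sqrt{\Lambda(Y)}\big)/\Lambda(Y)\le2.$$
This proves (8).

**Users.** Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_k$. Let $q=1/(100(1+a))$, $\omega=(\kappa-c)(1+h)^2$ and
$$Q(v)=\omega\Big[f\Big(\frac v{1+h}\Big)+f\Big(\frac{-v}{1+h}\Big)\Big]+\frac c2v^2.$$
On $[-h,h]$ we have $\kappa/3\le Q''\le\kappa$. By (7), also $|Q'|\le\kappa h\le q/(2k)$ there.

For $\theta\in[-h,h]^k$, the user $\mu_\theta$ has $y=0$ and the following law of $x$, where $1\le i\le k$:

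| Item | Probability |
|---|---|
| $\pm\mathbf e_i/(1+h)$ | $\omega$ each |
| $(\mathbf e_0\pm\mathbf e_i)/2$ | $p_i^\pm=(q/k\mp Q'(\theta_i))/\sigma(a\pm\theta_i/2)$ |
| $-\mathbf e_0/(1+a)$ | $(1+a)(q+2ca)/\sigma(-2a/(1+a))$ |
| $0$ | the remainder |

The first row has total mass at most $4k(\kappa-c)+4\rho\le12\delta$. The second has mass at most $6q$, since $\sigma(a\pm\theta_i/2)\ge1/3$. The third has mass at most $9(0.01+2ca(1+a))$. For small $\delta$, the remainder is thus at least $1/2$.

**Optima.** Let $w_\theta=2a\mathbf e_0+\sum_i\theta_i\mathbf e_i$. The gradient of $\mathcal R_{\mu_\theta}$ at $w_\theta$ has $\mathbf e_i$-component $Q'(\theta_i)-Q'(\theta_i)=0$ and $\mathbf e_0$-component $q+2ca-(q+2ca)=0$. Its other components vanish too. So $w_\theta$ is the global minimizer, and hence lies in $\Phi$.

Draw the $\theta_i$ independently from the density $h^{-1}\cos^2(\pi\theta_i/2h)$. The resulting population has mean $2a\mathbf e_0$ and variance at most $kh^2\le r$.

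The function $\mathcal R_{\mu_\theta}(w)-\sum_iQ(w^\top\mathbf e_i)$ is convex. The excess risk therefore dominates the sum of the Bregman divergences of $Q$. If $\hat\theta_i$ is $w^\top\mathbf e_i$ clipped to $[-h,h]$, this gives
$$\mathcal R_{\mu_\theta}(w)-\mathcal R_{\mu_\theta}(w_\theta)\ge\frac\kappa6\sum_{i=1}^k(\hat\theta_i-\theta_i)^2.\tag{9}$$

**Information.** Only $p_i^\pm$ and the remainder depend on $\theta_i$. We have $p_i^\pm\ge q/(2k)$. Since $1/\sigma(v)=1+e^{-v}$,
$$|\partial p_i^\pm/\partial\theta_i|\le3\kappa+e^{-a+h/2}/k=\kappa(3+Xe^{-a+h/2})\le\kappa(3+2/\delta).$$
The Fisher information $I$ of one observation about $\theta_i$ is therefore $\lesssim\kappa^2k(1+a)$. By (8), $Ih^2\lesssim\kappa\rho(1+a)\lesssim1/s$.

Apply the van Trees inequality conditionally on the other coordinates and on the estimator's randomness. It gives $\mathbb E(\hat\theta_i-\theta_i)^2\gtrsim h^2\min\{1,s/n\}$. Now use (9) and $\kappa kh^2=\rho$. □

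### A.4 PROOF OF THEOREM 2.1

Each $\phi^t$ is independent of $(x_t,y_t)$ given the user. So the online risk is the expected excess risk at the random interaction $n$, which is independent of the user.

Proposition A.4 gives the upper bound in (3), including the version for $cB_\phi^2<2$. Proposition A.7 gives the lower bound, because its population does not depend on $n$.

**Part (i).** Let $\psi_s(n)=\varepsilon(s)\min\{1,s/n\}$, so that $V=\sup_s\mathbb E\psi_s(n)$. We must show that $\mathbb E\varepsilon(n)\lesssim V$.

Fix $T$ and a number $J$ with $T+N\le J\le2(T+N)$, and put $s=\min\{J,s_2\}$. Consider the indices $T<n\le T+N$. If $n>s$, then $s=s_2$, and $\varepsilon(n)=\psi_s(n)$ by (S3).

The remaining indices, if any, are $T<n\le n'$, where $n'=\min\{T+N,\lfloor s\rfloor\}\ge s/2$. For them $\psi_s(n)=\varepsilon(s)$, and $\varepsilon(n)\le\varepsilon(s)(s/n)^{2/3}$ by (S3). The mean of $n^{-2/3}$ over these indices is at most its mean over $1,\dots,n'$, which is at most $3(n')^{-2/3}$. Hence
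$$\sum_{n=T+1}^{T+N}\varepsilon(n)\le5\sum_{n=T+1}^{T+N}\psi_s(n).$$
This settles constant $T$. For the power law, the single choice $J=2N$ serves all $T\le N$, so these histories contribute at most $5V$.

For $T>N$, put $j=T+1$. Then $\varepsilon(n)\le\varepsilon(j)$ and $\psi_s(n)\ge\psi_s(j)/2$ for every $s$. Take $s=\max\{\lceil s_1\rceil,N+2\}$. If $N+2\le j<s$, then (S1) and (S2) give $\varepsilon(j)=\varepsilon(s_1)\le2\psi_s(j)$.

For $j\ge s$, let $\Pi_l=\sum_{2^ls\le j<2^{l+1}s}j^{-\alpha}$. This sequence is nonincreasing, because $(2j)^{-\alpha}+(2j+1)^{-\alpha}\le j^{-\alpha}$. By (S2),
$$\sum_{j\ge s}j^{-\alpha}\varepsilon(j)\le\varepsilon(s)\sum_{l\ge0}2^{-l/2}\Pi_l\le4\varepsilon(s)\Pi_0\le8\sum_{j\ge s}j^{-\alpha}\psi_s(j).$$
So the histories $T>N$ contribute at most $16V$, uniformly in $\alpha$.

**Part (ii).** If $d\ge1/c$, then $\varepsilon_\infty/2\le\varepsilon\le\varepsilon_\infty$. The upper bound is clear. For the lower bound, $\Lambda(1/c)\le2$ handles term 6. Since $y/\sqrt{\Lambda(y)}$ is increasing, term 3 is at least $\min\{\sqrt{rs},1/c\}/(2s)$. Terms 4 and 5 are at least $\varepsilon_\infty^{3/4}$ and $\varepsilon_\infty^{2/3}$ respectively.

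Let $p_n$ be the law of $n$. We split the risk of the averaging algorithm into three ranges. In the first two, the risk at $n$ is $\lesssim\varepsilon_\infty(n)$ by Proposition A.4.

- *Indices with $\varepsilon_\infty(n)\ge a_0/2$.* If there are any, let $s$ be the largest. Each satisfies $\varepsilon_\infty(n)\le2\varepsilon_\infty(s)\le4\psi_s(n)$. They contribute $\lesssim V$.
- *Indices with $\varepsilon_\infty(n)=1/(cn)$.* Let $s$ be the smallest. Each satisfies $\varepsilon_\infty(n)=\varepsilon_\infty(s)s/n\le2\psi_s(n)$. They contribute $\lesssim V$.
- *Intermediate indices.* Here $\varepsilon_\infty(n)=\sqrt{r/n}<1/2$, so $n>4r$. Also $n\ge2$, since $n=1$ would give $2<(1+c)\sqrt r<3/2$. The algorithm thus averages at least $n/3$ estimators, all with $j>r$.

Let $\bar E_j$ be the population mean of $E_j$. Replacing $\hat w_j$ by $\tilde w_j$ does not increase the risk. By convexity, the intermediate indices contribute at most
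$$\sum_{n\text{ intermediate}}\frac{3p_n}n\sum_{n/2\le j<n}\bar E_j\ \le\ \sum_{j\ge r}\frac{3\bar E_j}{\sqrt{rj}}\sum_{j<n\le2j}p_n\varepsilon_\infty(n).$$
The inner sum on the right is at most $4\mathbb E\psi_j(n)\le4V$. Proposition A.6 gives $\sum_{j\ge r}\bar E_j/\sqrt{rj}\lesssim1$. The total is $\lesssim V$. □

### A.5 DETAILS FOR THE IMPLICATIONS IN SECTION 2

**Implication 1.** Since $T+t\ge\max\{T+1,t\}$, terms 3 and 6 give
$$\varepsilon(T+t)\le t^{-1/2}\min\{r,\ 1/(c^2(T+1))\}^{1/2}.$$
Sum over $t$, apply Jensen's inequality, and use $\bar Q\ge1/c^2$. For large $N$, note that $\varepsilon$ equals term 6 beyond $s_2$. Dominated convergence then gives $N\,\mathbb E\varepsilon(n)/\log N\to1/(c\Lambda(1/c))$.

**Implication 2.** Term 5 gives $\mathbb E\varepsilon(n)\le\frac1N\sum_t(2dN/t^2)^{1/3}\le3(2d/N)^{1/3}$.

For OGD, let half of the users have $y=0$ and $x$ uniform on $\pm\mathbf e_1$. Their optimum is $0$. Let the others have $y=1$ and a constant item, $\sqrt c\,\mathbf e_1$ or $-\sqrt c\,\mathbf e_1$ in equal proportions. Along $\mathbf e_1$, in the variable $v=w^\top x$, their risk is $f(-v)+v^2/2$, with minimizer in $(1/3,1/2)$. So $m=0$ and $\mathrm{Var}_m\le1/c$.

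Users with $T=0$ have probability $1/\zeta(\alpha)$ and start from $0$ under every threshold. Let $\gamma$ be their step size.

- If $\gamma\le1$, the second group follows $v\leftarrow v+\gamma c(\sigma(-v)-v)$. This stays in $[0,1/4]$ for $N$ steps, so each step has excess risk at least $1/288$.
- If $\gamma>1$, the two equally likely updates of a user in the first group differ by $\gamma$ before projection. So at every step $t\ge2$, with probability at least $1/2$, we have $\|\phi^t\|\ge1/2$ and excess risk at least $\log\cosh(1/4)$.

**Implication 3.** Let $Z=\sum_{n\le c^{-2}}n^{-1/2}$. On this range $\varepsilon(n)\asymp n^{-1/2}$, so $\mathbb E\varepsilon(n)\asymp\log(1/c)/Z$. On the other hand, $\varepsilon(s)\le s^{-1/2}$ and $\sum_nn^{-1/2}\min\{1,s/n\}\lesssim\sqrt s$. Hence $V\lesssim1/Z$, and part (ii) applies.
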